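# Doubly logarithmic schedules for particle filters in static models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A particle filter for a static model reaches the posterior of $N$ observations by incorporating them in batches. If the observations are taken as they come, a bound on the variance of the importance weights forces order $\log N$ batches. We determine how much can be gained by choosing the batches freely, for i.i.d. data from a regular model on a compact parameter space. No choice uses fewer than $\log_2\log N-O(1)$ batches. For the Cauchy location model, the minimum is almost surely $(1+o(1))\log_2\log N$, whatever the variance bound. If the log-likelihoods span a finite-dimensional space of analytic functions, order $(\log\log N)^2$ batches are necessary. For a large enough variance bound, this order is attained by some binary regressions, and it also suffices for Student regression and some normal mixtures. The results concern reweighting only: our batches depend on the true parameter, and the cost of moving the particles is not counted.

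**Key words:** Cauchy distribution, Data ordering, Effective sample size, Importance sub-sampling, Lower bounds, Mixture models, Particle filter methods.

## 1 Introduction

The ISIS algorithm of Chopin (2000), now known as IBIS, approximates a posterior distribution by passing through partial posteriors, each based on one more batch of observations than the last. Every batch is followed by a move step, which rereads the data already incorporated and, on a parallel machine, requires the processors to communicate. The number of batches is therefore a basic measure of its complexity.

Chopin's Theorem 1 says that reweighting remains efficient when each batch is proportional to the amount of data already used. This suggests geometric growth, and about $\log N$ batches. Barreto and Hooten (2025) found the limit law of the effective sample size along such schedules. They showed that it degenerates as the growth ratio increases, and concluded that geometric growth is optimal.

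Both analyses take the observations in their original order. In a static model, however, the order is up to the user. Chopin (2000, §4.3) exploits this freedom as a check, by shuffling the sample between runs. We ask how few batches are needed under the best order. One might expect a gain of at most a constant factor, since a regular posterior based on $n$ observations has width $n^{-1/2}$. This is true for log-concave likelihoods, but in general the gain can be exponential.

| Regular i.i.d. model | Lower bound, for every order | Attained by |
|---|---|---|
| log-concave | $c\log N$ | probit regression, up to a constant |
| analytic log-likelihoods with finite-dimensional span | $c(\log\log N)^2$ | binary regression with Cauchy link and a rich enough design, up to a constant |
| any | $\log_2\log N-O(1)$ | Cauchy location, up to a factor $1+o(1)$ |

The first two upper bounds need a large enough tolerance on the variance of the weights. The third holds for every tolerance. The last two rows are our contribution, and we know of no earlier schedule of partial posteriors with $o(\log N)$ steps in a regular model. The first row is elementary and is included for contrast.

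Short paths have mostly been studied for tempering (Lovász and Vempala, 2006; Štefankovič et al., 2009; Chopin et al., 2024). It is also known that unrestricted paths can be much shorter than tempered ones (Gelman and Meng, 1998), and that one distribution can cover many scales at once (Hesselbo and Stinchcombe, 1995). We use that idea. The difficulty is that each of our distributions must be the exact posterior of a subset of one given sample, and the subsets must be nested. Vector balancing has been used to order data for stochastic gradient methods (Lu et al., 2022), with the aim of making every prefix representative of the sample. We also use balancing, through two lemmas of Banaszczyk (1990), but our gain comes from prefixes that are very unrepresentative.

Throughout, $\Theta\subset\mathbb R^K$ is a compact box, and the prior density $\pi_0$ is continuous and positive on it. The observations are i.i.d. from $\mathcal P_{\theta_0}$, with $\theta_0$ interior to $\Theta$. We put $\ell(\theta,y)=\log\{\mathrm P(y|\theta)/\mathrm P(y|\theta_0)\}$. For $S\subset\{1,\dots,N\}$, the partial posterior is $\pi_S\propto\pi_0\exp\sum_{i\in S}\ell(\cdot,y_i)$, and $\pi_n$ stands for $\pi_{\{1,\dots,n\}}$. A model is *regular* if it satisfies conditions 1 and 2 of the appendix: smoothness with a moment bound, identifiability, and nonsingular Fisher information.

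Section 2 defines admissible schedules and Section 3 states the results. Section 4 outlines the construction, and Section 5 treats regression and mixture models. The proofs are in the appendix.

## 2 Particle filters and their schedules

### 2.1 Efficiency of importance sampling

When particles drawn from $\mu$ are reweighted to target $\mu'$, the normalized weights have second moment

$$R(\mu'|\mu)=\int\mu'(\theta)^2/\mu(\theta)\,d\theta .$$

For a large number $H$ of particles, the effective sample size is about $H/R$. This is the usual criterion for triggering a move step, and the one studied by Barreto and Hooten (2025). Chopin (2000) works with a version specific to a test function $h$,

$$\tau_{\mu'/\mu}(h)=\frac{1}{\mathrm V_{\mu'}(h)}\int\frac{\mu'^2}{\mu}\{h-E_{\mu'}(h)\}^2\,d\theta .$$

### 2.2 Admissible schedules

Fix $B>1$. A step from $\mu$ to $\mu'$ is *admissible* if $R(\mu'|\mu)\le B$. A *schedule* of length $T$ is a chain

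$$\varnothing=S_0\subset S_1\subset\dots\subset S_T=\{1,\dots,N\}.$$

It is admissible if every step from $\pi_{S_{t-1}}$ to $\pi_{S_t}$ is. Let $T_N(B)$ be the least length of an admissible schedule, or $+\infty$ if there is none.

Together with the mixing times of the moves, $B$ and $T$ control the finite-sample error of the filter (Marion et al., 2018). With perfect moves, the estimate of the marginal likelihood has relative variance at most $\{1+(B-1)/H\}^T-1$ (Dai et al., 2022, §3.2), so $O(T^2)$ draws give a fixed relative precision.

## 3 The shortest schedule

**Theorem 1** *Consider a regular model and any $B>1$. There are constants $c,C>0$ such that the following hold almost surely for $N$ large enough.*

*(a) $T_N(B)\ge\log_2\log N-C$.*

*(b) If all the $\ell(\cdot,y)$ lie in one finite-dimensional space of real-analytic functions on a connected neighborhood of $\Theta$, then $T_N(B)\ge c(\log\log N)^2$.*

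*(c) If every $\ell(\cdot,y)$ is concave, then $T_N(B)\ge c\log N$. Without concavity, the same bound holds for admissible schedules that keep the original order.*

Part (b) covers analytic curved exponential families, and in particular analytic models with a finite sample space. Our main result is that (a) is sharp, including its leading constant.

**Theorem 2** *In the Cauchy location model, $\mathrm P(y|\theta)\propto\{1+(y-\theta)^2\}^{-1}$, we have for every $B>1$*

$$\frac{T_N(B)}{\log_2\log N}\to1\qquad\text{almost surely.}$$

*Moreover, for every $\epsilon>0$ and almost surely for large $N$, there is an admissible schedule of length at most $(1+\epsilon)\log_2\log N$ along which $\tau(h)$, for $h(\theta)=\theta$, is bounded independently of $N$.*

The next result shows that (b) is sharp, and applies to many other models. Let $M(y)$ be the bound on the derivatives of $\ell(\cdot,y)$ in condition 1. Let $\mathcal C$ be the convex cone of functions

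$$\theta\mapsto b-E\{\chi(y)\ell(\theta,y)\},$$

where $b\in\mathbb R$, $\chi\ge0$ is bounded, and $M$ is bounded on $\{\chi>0\}$. These are the average negative log-likelihoods that can be obtained by thinning the sample.

Call the model *flexible* if there is an interior point $a\ne\theta_0$ such that each of the four polynomials

$$P=|\theta-a|^{2i}|\theta-\theta_0|^{2j},\qquad(i,j)=(1,0),(0,1),(1,2),(2,1),$$

satisfies $P/2\le F\le2P$ on $\Theta$ for some $F\in\mathcal C$. The last two cases ask for a thinned likelihood with two equally high modes, one flatter than the other.

**Theorem 3** *For a regular and flexible model there are constants $B_0$ and $C$ such that, for $B\ge B_0$, almost surely $T_N(B)\le C(\log\log N)^2$ for $N$ large enough.*

The ISIS algorithm does not receive its batches in advance. It adds observations one at a time until degeneracy is detected. The savings carry over to a rule of this type.

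**Corollary 4** *Consider a regular model with $M$ bounded, such as the Cauchy model. There is a constant $C$ with the following property. Whenever $T_N(B)<\infty$, the sample can be ordered so that the rule "increase $p$ until $R(\pi_{n+p}|\pi_n)>CB$, then move" triggers fewer than $T_N(B)$ moves.*

## 4 Construction of the schedules

We fix a few points of $\Theta$, called *sites*, one of which is $\theta_0$. The partial posteriors have one mode at each site. The schedules have the following form.

```
0. Initialization
   Use a few observations to create a mode at each site.
1. Sharpening
   Add observations that narrow some modes a great deal,
   but whose likelihood is almost flat on another mode
   of substantial mass.
2. Lifting
   Add batches that each replace a small mass q
   by about sqrt(q).
3. Loop
   Repeat 1 and 2 until the mode at the true parameter
   has nearly its final width and substantial mass.
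4. Closing
   Remove the other modes and add the rest of the sample.
```

### 4.1 How can a posterior shrink faster than geometrically?

Suppose two modes have width $w$ and comparable masses. Take a log-likelihood that is quadratic at the first and quartic at the second. It can reduce the first width to $w^2$ while leaving the second mode nearly intact. This costs a bounded number of steps, because a fixed fraction of the mass survives.

The narrow mode now has mass about $w^K$. Raising a mass from $q$ to $\delta\sqrt q$ adds only about $\delta^2$ to $R$, so $O(\log\log(1/w))$ lifts restore it. The two modes then exchange roles. Squaring the widths $O(\log\log N)$ times gives Theorem 3.

### 4.2 How can the second factor $\log\log N$ be removed?

A log-likelihood that is flat to order $2m$ raises a width to the power $m$. Under the assumption of Theorem 1(b), $m$ is bounded. In the Cauchy model, $m$ can be almost as large as $\log N$, so a bounded number of sharpenings suffices. To obtain the constant 1, we lift modes of many different widths simultaneously. Each becomes substantial just when it is needed to support the next sharpening.

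### 4.3 Which observations should be used?

We first build an ideal path of densities and then imitate it with observations. In the Cauchy model this is explicit. Suitably spaced points have a log-likelihood very close to a multiple of $-\log|\theta-z|^2$, for a complex number $z$ of our choice. Summing over the roots of a polynomial produces the flat functions we need, and each point is then replaced by a nearby observation. Only $o(N)$ observations are used before the rest of the sample is added.

## 5 Examples

### 5.1 Generalized linear models and robust regression

Consider the binary regression $\mathrm P(y=1|x,\theta)=\Psi(\theta-x)$ with $K=1$. The doses $x$ are i.i.d. with finite support $\mathcal X$, and an observation is a pair $(x,y)$. For the probit and logit links, Theorem 1(c) applies. Tempering from $\pi_0$ to $\pi_N$ (Lemmas 7 and 8) gives the matching upper bound for large $B$, so $T_N(B)\asymp\log N$. Changing the link changes the rate.

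**Proposition 5** *(a) Let $\Psi$ be the Cauchy distribution function. There are $b,\epsilon>0$, depending only on $\Theta$, such that the model is regular and flexible whenever every point of $[-b,b]$ is within $\epsilon$ of $\mathcal X$. In that case $T_N(B)\asymp(\log\log N)^2$ almost surely, for large $B$.*

*(b) Let $y=x'\theta+e$, where the independent error $e$ has a known Student distribution and $x\in\mathbb R^K$ has bounded support with nonempty interior. This model is regular and flexible, so Theorem 3 applies.*

### 5.2 Mixtures

The phenomenon does not require heavy tails.

**Proposition 6** *There is $\alpha_0>0$, depending only on $\Theta$, such that the mixture $(1-\alpha)\mathcal N(0,I_K)+\alpha\mathcal N(\theta,I_K)$ with known weight $0<\alpha<\alpha_0$ is regular and flexible. Hence Theorem 3 applies.*

## 6 Conclusion

Control of the weight variance does not by itself limit a static particle filter to geometric progress. That limit holds for the original order and for log-concave likelihoods. Across regular models, the true limit is $\log_2\log N$ steps, and across analytic curved exponential families it is of order $(\log\log N)^2$.

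These are asymptotic existence results, and we do not claim a faster practical algorithm. Our schedules use $\theta_0$. Their intermediate posteriors have narrow, separated modes, for which a single Gaussian proposal is unsuitable. They do show that any order-free $\log N$ lower bound for general models must take into account the moves or the cost of finding the order. Whether $o(\log N)$ steps can be combined with inexpensive black-box moves remains open.

## Appendix - Proofs

### A.1 Conditions and tools

The regularity conditions are:

1. On a fixed bounded open box containing $\Theta$, each $\ell(\cdot,y)$ is of class $C^{3K+1}$. Its derivatives of orders $1$ to $3K+1$ are bounded there by $M(y)$, and $E\,M(y)^4<\infty$.
2. The function $E\,\ell(\theta,y)$ has its unique maximum on $\Theta$ at $\theta_0$, with a negative definite Hessian.

The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. We write $\mu(f)=\int f\mu$, and

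$$\Lambda=\log N,\qquad\omega=\log\log N,\qquad\nu=Ne^{-\sqrt\omega}.$$

Let $l_N=\sum_{i\le N}\ell(\cdot,y_i)$, with maximizer $\hat\theta_N$. By the uniform law of large numbers, $l_N/N$ converges in $C^2(\Theta)$. Hence $l_N(\hat\theta_N)-l_N(\theta)\asymp N|\theta-\hat\theta_N|^2$ on $\Theta$. Together with the law of the iterated logarithm for the score and the moment bound, this gives, almost surely for large $N$,

$$\pi_N\le CN^{K/2}e^{-cN|\theta-\hat\theta_N|^2},\qquad|\hat\theta_N-\theta_0|^2\le C\omega/N,\qquad\max_{i\le N}M(y_i)\le N^{1/4}.\tag{1}$$

In particular, $\pi_N$ gives mass at least $1/2$ to a set of volume at most $CN^{-K/2}$, and $\sup\pi_N\asymp N^{K/2}$.

If $\tilde\mu\propto\mu e^{\varepsilon}$ and $\tilde\mu'\propto\mu'e^{\varepsilon'}$ for functions $\varepsilon,\varepsilon'$, then

$$R(\tilde\mu'|\tilde\mu)=\frac{\mu(e^{\varepsilon})}{\mu'(e^{\varepsilon'})^2}\int\frac{\mu'^2}{\mu}e^{2\varepsilon'-\varepsilon}.\tag{2}$$

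This is at most $e^{6\eta}R(\mu'|\mu)$ when $|\varepsilon|,|\varepsilon'|\le\eta$.

The next lemma is the standard tempering argument.

**Lemma 7** *Let $0<w\le1$ and $\mu_s\propto\mu w^s$. There are $0=s_0\le\dots\le s_T=1$ with $T\le1+\log\{1/\mu(w)\}/\log B$ and $\mu_{s_t}\le B\mu_{s_{t-1}}$. These steps are admissible.*

**Proof.** The function $s\mapsto\mu(w^s)$ is continuous and nonincreasing. Choose $s_t$ with $\mu(w^{s_t})=\max\{B^{-t},\mu(w)\}$. ■

We use the following result of Banaszczyk (1990), in the form given by Bonet and Defant (2000, Lemmas 1.3 and 1.4). Let $\mathcal H_1\subset\mathcal H_2\subset\mathcal H_3$ be Hilbert spaces whose inclusions have Hilbert–Schmidt norms at most $1$ and $1/2$ respectively. Let $f_1,\dots,f_n$ lie in the unit ball of $\mathcal H_1$. Then every $\sum w_if_i$ with $w_i\in[0,1]$ is within distance $1$, in $\mathcal H_2$, of a subset sum. If $\sum f_i=0$, some ordering keeps all the partial sums in the unit ball of $\mathcal H_3$.

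**Lemma 8** *Let $\ell_i=\ell(\cdot,y_i)$, $i\le n$, with $M(y_i)\le\bar M$.*

*(i) For any $w_i\in[0,1]$ there is a set $S$ with $\|\sum_S\ell_i-\sum w_i\ell_i\|_{C^1(\Theta)}\le C\bar M$.*

*(ii) After a suitable reordering, $\|\sum_{i\le sn}\ell_i-s\sum_{i\le n}\ell_i\|_{C^1(\Theta)}\le C\bar M$ for all $s\in[0,1]$.*

**Proof.** Multiply the $\ell_i$ by a fixed smooth cutoff equal to $1$ on $\Theta$, and regard them as functions on a torus. The Sobolev inclusions $H^{3K+1}\subset H^{2K+1}\subset H^{K+1}$ are Hilbert–Schmidt, because $\sum_{k\in\mathbb Z^K}(1+|k|^2)^{-K}<\infty$. Also $H^{K+1}\subset C^1$. Rescale the norms and apply the result above, to the $\ell_i$ for (i) and to the $\ell_i$ minus their average for (ii). ■

### A.2 Proof of Theorem 1

Let $\mu_t=\pi_{S_t}$ along an admissible schedule. By the Cauchy–Schwarz inequality, $\mu_{t+1}(A)^2\le B\mu_t(A)$ for every set $A$. Thus $\log\{B/\mu_t(A)\}$ is at most halved at each step. Writing $|A|$ for volume, we obtain

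$$\log\frac1{|A|}-\log\sup\mu_t\le2^{t'-t}\log(2B)\qquad\text{if }t\le t'\text{ and }\mu_{t'}(A)\ge\tfrac12.\tag{3}$$

**(a)** Apply (3) with $t=0$, $t'=T$ and the set given by (1).

In (b) and (c), write $\mu_t\propto\pi_0e^{-f_t}$ with $\min_\Theta f_t=0$.

**(b)** Let $\mathcal V$ be the given space, enlarged by the constants. We first show that, for some $\gamma>0$,

$$|\{\theta\in\Theta:|f(\theta)|\le\epsilon\}|\le C\epsilon^\gamma\qquad\text{for all }\epsilon>0\text{ and all }f\in\mathcal V\text{ with }\sup_\Theta|f|=1.$$

By analyticity, at each pair $(f,\theta)$ some directional derivative, of some order $i\ge0$, is nonzero. It stays bounded away from zero for nearby $f$ on a ball around $\theta$. By compactness, finitely many such neighborhoods cover all pairs.

If $i=0$, the ball contributes nothing for small $\epsilon$. If $i\ge1$, we use the classical fact that $|g^{(i)}|\ge c$ on an interval implies $|\{|g|\le\epsilon\}|\le C_i(\epsilon/c)^{1/i}$ (see Carbery et al., 1999). Applying it on lines in the chosen direction and integrating proves the claim.

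Put $h_t=\log(e+\max f_t)\ge1$. Norms on $\mathcal V$ are equivalent, so $f_t$ is $Ce^{h_t}$-Lipschitz and $\int\pi_0e^{-f_t}\ge ce^{-Kh_t}$. Therefore $\log\sup\mu_t\le Ch_t$, and the set $A_t=\{f_t\le C'h_t\}$ has $\mu_t(A_t)\ge1/2$ for a large constant $C'$. The claim gives $\log(1/|A_t|)\ge\gamma h_t/2-C$. So (3) yields a constant $C_1\ge1$ with

$$h_{t'}\le C_1(h_t+2^{t'-t})\qquad(t\le t').$$

In particular $h_{t+1}\le3C_1h_t$. Also $h_0=1$ and $h_T\ge c\log N$.

Let $Q=4C_1^2$, and for $j\ge1$ let $t_j$ be the first time at which $h_t\ge Q^j$. These times exist for $j\le c\log\log N$, and $h_{t_j}\le3C_1Q^j$. Hence

$$2^{t_{j+1}-t_j}\ge Q^{j+1}/C_1-3C_1Q^j=C_1Q^j\ge2^j.$$

Summing $t_{j+1}-t_j\ge j$ over $j$ gives the result.

**(c)** If $f_t$ is convex, the homothety of ratio $1/2$ about a minimizer shows that $\int e^{-f_t/2}\le2^K\int e^{-f_t}$. So $\mu_t(f_t>s)\le Ce^{-s/2}\le1/2$ for a large constant $s$. On $\{f_t\le s\}$ the density is at least $c\sup\mu_t$, so this set has volume at most $C/\sup\mu_t$. Now (3) gives $\sup\mu_{t+1}\le C\sup\mu_t$, whence $T\ge c\log N$.

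If instead $S_t=\{1,\dots,n_t\}$, then (1) and (3) give $n_{t+1}\le C\max(n_t,n_*)$ for an almost surely finite $n_*$ not depending on $N$. The conclusion is the same. ■

### A.3 Ideal paths

Fix distinct interior sites $a_1,\dots,a_J$, with $J\ge2$ and $a_J=\theta_0$. Put

$$r_j=|\theta-a_j|,\qquad r=\min_jr_j,\qquad\Theta_j=\{r_j=r\},\qquad L_j=\prod_{i\ne j}\frac{r_i^2}{|a_j-a_i|^2}.$$

Write $f\simeq P$ if $P/3\le f\le3P$ on $\Theta$. We suppose that continuous functions

$$U_j\simeq L_j,\qquad W_{j,m}\simeq r_j^2L_j^m,\qquad W_*\simeq r_J^2$$

are given, for the values of $m$ used below. They may depend on $N$, but the $U_j$ must have bounded Lipschitz constants. Our constants may depend on that bound, on the sites and on $B$, but not on $m$. Note that

$$W_{j,m}\le C(Cr_i^2)^m\quad(i\ne j),\qquad\sum_jW_{j,2}\ge cr^2.\tag{4}$$

An *ideal density* has the form

$$\mu\propto\pi_0\exp(-V-U^u),\qquad U^u=\sum_ju_jU_j/U_j(a_j),$$

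where $V$ is a nonnegative combination of the $W_{j,m}$ and $u_j\ge0$. Along all our paths the coefficients only increase, as they must if they are to represent added observations. Define

$$v_j=\int_{\Theta_j}\pi_0e^{-V},\qquad q_j=\frac{e^{-u_j}v_j}{\sum_ie^{-u_i}v_i},\qquad x_j=\log\frac1{q_j}.$$

Site $j$ is *heavy* if $x_j\le C$. We work under the condition, for a large number $\Gamma$, that

$$V\ge\Gamma^5r^2,\qquad v_j\ge e^{-\Gamma},\qquad u_j\le\Gamma\quad\text{for all }j.\tag{5}$$

Let $D_j\subset\Theta_j$ be the ball of radius $\Gamma^{-3/2}$ about $a_j$. On this ball, $1/2\le L_j^m\le2$ for all $m\le\Gamma$.

**Lemma 9** *Under the first two inequalities of (5), uniformly for $u\in[0,2\Gamma]^J$ as $\Gamma\to\infty$,*

$$\int_{\Theta_j}\pi_0e^{-V-U^u}=(1+o(1))e^{-u_j}v_j .$$

*The same holds for the integral over $D_j$.*

**Proof.** The function $U^u$ equals $u_j$ at $a_j$ and is $C\Gamma$-Lipschitz. So it equals $u_j+O(\Gamma^{-1/2})$ on $D_j$. On $\Theta_j\setminus D_j$ we have $V\ge\Gamma^2$. That region contributes at most $e^{-\Gamma^2}=o(e^{-3\Gamma})$, both to the integral and to $v_j$. ■

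Say that site $j$ has *precision* $\lambda$ if $V\ge c\lambda r_j^2$ on $D_j$ and $V\le C$ on $\{r_j^2\le1/\lambda\}$. For large $\lambda$, the second property gives $v_j\ge c\lambda^{-K/2}$. Under (5), Lemma 9 and the first property then give $v_j\asymp\lambda^{-K/2}$.

We use two operations. Both assume that (5) holds before and after, with $\Gamma$ large.

*Sharpening.* Add a combination $W\ge0$ of the $W_{j,m}$ to $V$. The new values satisfy $v_j'\le v_j$, so

$$x_j'\le x_j+\log(v_j/v_j').\tag{6}$$

By Lemma 9, $\mu(e^{-W})=(1+o(1))\sum_jq_jv_j'/v_j$. If some heavy site keeps its precision, this is bounded below. Lemma 7 then performs the sharpening in a bounded number of admissible steps.

*Lifting.* Fix $\delta>0$ with $(1+\delta\sqrt J)^2<\min(B,4)$. Put $g_j=\log(1+\delta q_j^{-1/2})$ and $u_j'=u_j+\max_ig_i-g_j$. Then $q_j'=(q_j+\delta\sqrt{q_j})/Z$ with $1\le Z\le2$. Lemma 9, applied to $u$, $u'$ and $2u'-u$, gives

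$$R(\mu'|\mu)=(1+o(1))\sum_j\frac{q_j'^2}{q_j}\le(1+o(1))(1+\delta\sqrt J)^2\le B.$$

So a lift is a single admissible step. It increases each $u_j$ by at most $1+\max_ix_i$. Since $q_j'\ge\delta\sqrt{q_j}/2$, a run of $s$ lifts replaces $x_j$ by at most

$$2^{-s}x_j+C_0,\qquad C_0=2\log(2/\delta).\tag{7}$$

**Lemma 10** *For every large $\kappa$, an admissible path of $O((\log\log\kappa)^2)$ steps leads from $\pi_0$ to an ideal density with $V=\kappa\sum_jW_{j,2}$, with all sites heavy, and with $u_j\le(\log\kappa)^2$.*

**Proof.** Suppose $V=\sum_j\lambda_jW_{j,2}$, with all $\lambda_j\in[\lambda,\lambda^2]$ and $\lambda$ large. By (4), site $j$ has precision $\lambda_j$, and the first two inequalities of (5) hold with $\Gamma=\lambda^{1/6}$.

Fix a large constant $\lambda_*$. Taking square roots of $\kappa$ repeatedly gives a number $\lambda\in[\lambda_*,\lambda_*^2)$. By Lemma 7 we reach $V=\lambda\sum_jW_{j,2}$ and $u=0$ in a bounded number of steps. All sites are then heavy, with a bound independent of $\lambda_*$.

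To pass from $\lambda$ to $\lambda^2$, raise the coefficients one at a time, and follow each sharpening by $\lceil\log_2\log\lambda\rceil$ lifts. During a sharpening the other sites keep their precision, so it takes a bounded number of steps. By (6), it leaves every $x_i$ below $C+(K/2)\log\lambda$. By (7), the lifts bring every $x_i$ below $C_0+K$ when $\lambda_*$ is large. The constants therefore do not accumulate.

This cycle takes $O(\log\log\lambda)$ steps. By its end, the total of all increments of $u_j$ so far is $O(\log\lambda\log\log\lambda)$. This is at most $(\log\lambda)^2\le\Gamma$, so (5) holds throughout. At most $\log_2\log\kappa$ cycles are needed. ■

From now on $\Gamma=\Lambda^2$. Call an ideal density *ready* if (5) holds, site $J$ is heavy with precision $\nu$, and $V\le C\nu r_J^2$ on $\Theta$. Lemma 10 with $\kappa=\nu$ ends at a ready density. Larger values of $m$ give a shorter path.

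**Lemma 11** *Fix an integer $I\ge4$ and let $J=I+2$. An admissible path of at most $(1+6/I+o(1))\log_2\Lambda$ steps leads from $\pi_0$ to a ready density. It uses boundedly many $W_{j,m}$, all with $m\le\Lambda$. The final coefficient $\lambda$ of $W_{j,m}$ is at most $2\nu$ if $m=2$. Otherwise, for every fixed $C$ and large $N$,*

$$\lambda\,e^{Cm\log\Lambda}\le\nu.\tag{8}$$

*After every lift, at least two sites are heavy.*

**Proof.** Write $\Lambda_k=\Lambda^{k/I}$. Call sites $1,\dots,I-1$ *relays*, and sites $I,I+1,I+2$ *final*. A *round* consists of $\lceil\log_2\Lambda_1\rceil$ lifts. By (7), it replaces $x_j$ by at most $x_j/\Lambda_1+C_0$. The path is as follows.

- **Stage 0.** Apply Lemma 10 with $\kappa=\Lambda^{11}$. This takes $o(\log\Lambda)$ steps.
- **Stage 1.** Sharpen by $\sum_{j<I}e^{\Lambda_j}W_{j,m_1}$, where $m_1=\lceil\Lambda_{I-1}\rceil$. Then run one round.
- **Stage $k$, for $2\le k\le I-1$.** Run one round. Then sharpen by $\nu_k\sum_{j\ge I}W_{j,m_k}$, where
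$$m_k=\lceil2\Lambda_{I-k+1}\rceil,\qquad\nu_k=N\exp(-\Lambda_{I-k+2}/2).$$
- **Stage $I$.** Run four rounds, sharpen by $\nu W_{J,2}$, and run three more rounds.

After stage 0 there are $I+6$ rounds and $I$ sharpenings. The length is thus as claimed if each sharpening takes a bounded number of steps. Since the number of stages is fixed, constants may grow from one stage to the next.

*Checking (8) and (5).* In stage 1, the left side of (8) is $N^{o(1)}$. In stage $k$ we have $m_k\log\Lambda=o(\Lambda_{I-k+2})$, so it is at most $Ne^{-\Lambda_3/4}\le\nu$.

Since $W_{i,m}\le C^mr_j^2$ for all $i$ and $j$, it follows that $V\le C\nu r_j^2$ for every $j$ throughout. Hence $v_j\ge cN^{-K/2}$. By (6) and (7), $x_j\le C\Lambda$ at all times, and so $u_j\le C\Lambda\log\Lambda$. Finally, $V\ge c\Lambda^{11}r^2$ after stage 0. Thus (5) holds from then on.

*Stage 1.* On $D_i$ we have $Cr_i^2\le e^{-1}$. By (4), $e^{\Lambda_j}W_{j,m_1}\le C$ there for $j\ne i$. So relay $j$ acquires precision $e^{\Lambda_j}$, while the final sites keep precision $\kappa$ and stay heavy. The sharpening takes a bounded number of steps, and by (6) it leaves $x_j\le C\Lambda_j$ for each relay $j$.

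*Stage $k$.* If $r_i^2\le e^{-\Lambda_{k-1}}$ and $j\ne i$, then (4) gives

$$\nu_kW_{j,m_k}\le CN\exp(-m_k\Lambda_{k-1}/2)\le C,$$

because $\Lambda_{I-k+1}\Lambda_{k-1}=\Lambda$. So the relays $i\ge k-1$ keep their precision. The final sites acquire precision $\nu_k$, since the $\nu_k$ increase and $\nu_k\ge N^{1/2}\ge e^{\Lambda_{k-1}}$.

When this sharpening occurs, $k$ rounds have been run, and the relays $i\ge k-1$ have kept their precision since stage 1. They therefore satisfy $x_i\le C\Lambda_i/\Lambda_k+C$. So relays $k-1$ and $k$ are heavy, and the sharpening takes a bounded number of steps.

For a final site, this sharpening adds at most $C\Lambda_{I-k+3}$ to $x_j$. This is clear for $k=2$. For $k\ge3$ it follows from $\log(\nu_k/\nu_{k-1})\le\Lambda_{I-k+3}$. Each round divides the previous bound by $\Lambda_1$, so by induction $x_j\le C\Lambda_{I-k+3}$ at the end of stage $k$.

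*Stage $I$.* The final sites start with $x_j\le C\Lambda_4$, and four rounds make them heavy. Since $\nu\le\nu_{I-1}^2$, (4) shows that sites $I$ and $I+1$ keep their precision in the last sharpening. Site $J$ acquires precision $\nu$, with $x_J\le C\Lambda_3$. Three more rounds make it heavy, and the density is ready.

*Two heavy sites.* Lifts keep heavy sites heavy, by (7). In stage 0, all sites but one are heavy after each sharpening. After each later sharpening, the argument above exhibits two heavy sites. ■

*Closing.* By Lemma 9, a ready density is at least $c\nu^{K/2}$ on $\{r_J^2\le1/\nu\}$. So Lemma 7 multiplies it by $e^{-\nu W_*}$ in a bounded number of admissible steps. We then have $\nu r_J^2/3\le V+\nu W_*\le C\nu r_J^2$ and $|U^u-u_J|\le C\Gamma r_J\le1+\nu r_J^2/6$. The resulting density $\mu$ therefore satisfies

$$c\nu^{K/2}e^{-C\nu|\theta-\theta_0|^2}\le\mu(\theta)\le C\nu^{K/2}e^{-c\nu|\theta-\theta_0|^2}\qquad\text{on }\Theta.\tag{9}$$

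### A.4 From ideal paths to observations

**Lemma 12** *Consider a regular model and any $B>1$. Almost surely for large $N$, every set $S$ whose posterior $\pi_S$ satisfies (9) can be extended to $\{1,\dots,N\}$ in $O(\sqrt\omega)$ admissible steps. If $M$ is bounded, the density ratios in these steps are bounded above by a constant.*

**Proof.** We have $\nu=o(N)$ and $\nu|\hat\theta_N-\theta_0|^2\to0$. So (1) and (9) give $\pi_N\le G\pi_S$ with $G=C(N/\nu)^{K/2}$. Apply Lemma 7 to $w=\pi_N/(G\pi_S)$, with threshold $\sqrt B$. It gives $O(\sqrt\omega)$ steps along the path $\mu_s\propto\pi_S^{1-s}\pi_N^s$. Note that $\mu_s\le G\pi_S$ for all $s$.

Order the remaining observations by Lemma 8(ii). Adding the first fraction $s$ of them to $S$ gives a posterior proportional to $\mu_se^{\varepsilon_s}$, with $|\varepsilon_s|\le\bar\varepsilon=CN^{1/4}|\theta-\theta_0|$. By (9),

$$\mu_s(e^{3\bar\varepsilon}-1)\le G\,\pi_S(e^{3\bar\varepsilon}-1)\le CGN^{1/4}\nu^{-1/2}\to0.$$

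Since $\mu_{s_t}^2/\mu_{s_{t-1}}\le\sqrt B\mu_{s_t}$, formula (2) shows that the actual steps have $R\le(1+o(1))\sqrt B\le B$. If $M$ is bounded, so are the $\varepsilon_s$, which gives the last assertion. ■

We now turn to the Cauchy model, with $\Theta\subset[-A,A]$. Each polynomial of §A.3 is a multiple, by a factor at most $C^d$, of some $P=\prod_{i=1}^d(\theta-b_i)^2$ with $b_i\in\Theta$. For such a $P$, put

$$\rho=d\omega,\qquad F_P=\rho^{2d}\log(1+P/\rho^{2d}).$$

For large $N$ we have $P\le\rho^{2d}$ on $\Theta$, so $P/2\le F_P\le P$. Also $|F_P'|\le|P'|$. The corresponding multiples of the $F_P$ can thus serve as $U_j$, $W_{j,m}$ and $W_*$.

**Lemma 13** *In the Cauchy model, with this choice, let $\mu_0,\dots,\mu_T$ be the path of Lemma 11 followed by the closing steps. Almost surely for large $N$, there are sets $\varnothing=S_0\subset\dots\subset S_T$ with $\pi_{S_t}\propto\mu_te^{\varepsilon_t}$ and $\max_t\sup_\Theta|\varepsilon_t|\to0$.*

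**Proof.** The path is deterministic and $T=O(\omega)$. It involves boundedly many polynomials $P$, each with $d\le C\Lambda$. Let $\lambda_{P,t}$ be the coefficient of $F_P$ at step $t$. The terms of bounded degree have coefficients $O(\nu)$, and the others satisfy (8). Hence

$$\sum_P\lambda_{P,T}\,\rho^{2d+3}\le\nu\omega^C=o(N).\tag{10}$$

*Roots.* Let $P(z)=-\rho^{2d}$. The distances $|z-b_i|$ have geometric mean $\rho$ and differ by at most $2A$. So they exceed $\rho/2$, and $|z|\le2\rho$. Since $P(z)$ is negative, some $z-b_i$ makes an angle of at least $\pi/(2d)$ with the real axis. Therefore

$$|\operatorname{Im}z|\ge(\rho/2)\sin\{\pi/(2d)\}\ge\omega/2.$$

For real $\theta$ we have $\rho^{2d}+P(\theta)=\prod_z|\theta-z|^2$, the product being over the $d$ roots in the upper half-plane.

*Artificial observations.* For such a root, put $\zeta=z-\mathrm i$ and $\phi(y)=(y-\zeta)/(y-\bar\zeta)$. The map $\phi$ sends the extended real line onto the unit circle. Let $\eta_1,\dots,\eta_n$ be the real solutions of $\phi(y)^n=-1$, so that

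$$2\prod_l(y-\eta_l)=(y-\zeta)^n+(y-\bar\zeta)^n .$$

Taking squared moduli at $y=\theta+\mathrm i$ gives

$$\prod_l\{1+(\theta-\eta_l)^2\}=\tfrac14\,|\theta-z|^{2n}\,|1+\phi(\theta+\mathrm i)^n|^2.$$

Here $1-|\phi(\theta+\mathrm i)|^2=4\operatorname{Im}\zeta/|\theta-z|^2\ge c/(d^2\omega)$.

Suppose $n\ge n_P=\lceil d^3\omega^{3/2}\rceil$, and take one such group of $n$ points for each of the $d$ roots. Up to an additive constant, their joint log-likelihood is

$$-n\rho^{-2d}F_P+O(de^{-cd\sqrt\omega}).$$

Round $\lambda_{P,t}\rho^{2d}$ down to a multiple $n_{P,t}$ of $n_P$. This changes the exponent of $\mu_t$ by at most $n_P(2A/\rho)^{2d}$, which is $O(\omega^{-1/2})$ uniformly in $d\ge1$. At step $t$, add the groups with $n=n_{P,t}-n_{P,t-1}$, unless this number is zero. The accumulated error is $O(\omega^{-1/2}+\omega e^{-c\sqrt\omega})=o(1)$. So the artificial observations reproduce the path as required.

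*Counting them.* Use the coordinate $\xi\in\mathbb R/\mathbb Z$ defined by $y=\theta_0-\cot\pi\xi$. In this coordinate the true observations are uniform.

Each group is equally spaced for the Cauchy law with location $\operatorname{Re}\zeta$ and scale $\operatorname{Im}\zeta$. The density of that law relative to $\mathcal P_{\theta_0}$ is

$$\operatorname{Im}\zeta\;|y-\theta_0-\mathrm i|^2/|y-\zeta|^2\le C\rho^2.$$

An arc of length $\epsilon$ thus contains at most $1+C\rho^2n\epsilon$ points of the group. By (10), it contains at most $C\omega\Lambda+o(N)\epsilon$ artificial points in all. Their total number is $o(N)$.

*Matching them with true observations.* Cut the circle into $Q=\lceil N^{3/4}\rceil$ equal arcs. With probability $1-O(N^{-2})$, each arc holds at least $N^{1/4}/3$ observations. Condition on the arc of every observation, assuming this event.

Each artificial point lies between the midpoints of two adjacent arcs. Assign it independently at random to one of them, so that the expected midpoint is its own position. Then replace it by the unused observation of smallest index in that arc. Each arc receives $o(N^{1/4})$ requests, so this is always possible. The displacements are independent, centered and at most $2/Q$ in size.

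In the coordinate $\xi$,

$$\ell=-\log\left[\sin^2\pi\xi+\{\cos\pi\xi+(\theta-\theta_0)\sin\pi\xi\}^2\right],$$

which is smooth on $\Theta\times\mathbb R/\mathbb Z$. For fixed $\theta$ and $t$, the change in log-likelihood is therefore a sum of at most $N$ independent terms, each of size $O(Q^{-1})$ and mean $O(Q^{-2})$. By Hoeffding's inequality, it exceeds $N^{-1/8}$ in absolute value with probability at most $2e^{-cN^{1/4}}$.

The sum is $CN$-Lipschitz in $\theta$. A union bound over $t$ and over a grid of mesh $N^{-2}$ makes the estimate uniform. Suitable sets thus exist with probability $1-O(N^{-2})$, and the Borel–Cantelli lemma completes the proof. ■

**Proof of Theorem 2.** The Cauchy model is regular, with $M$ bounded. Build the path of Lemma 13 with threshold $\sqrt B$. By (2), the steps between the $\pi_{S_t}$ are admissible for $B$, and $\pi_{S_T}$ satisfies (9). Lemma 12 completes the schedule, so

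$$T_N(B)\le(1+6/I+o(1))\log_2\log N.$$

Letting $I\to\infty$ and using Theorem 1(a) gives the limit.

For the second assertion, fix $I\ge4$ with $6/I<\epsilon$. In every step other than a lift, the density ratio is bounded above by a constant, which also bounds $\tau(h)$. After a lift, two sites are heavy. By Lemma 9 the variance of $\theta$ is then bounded below. Since $\Theta$ is bounded, $\tau(h)\le CR\le CB$. ■

For the remaining proofs, let $P=|\theta-a|^{2i}|\theta-\theta_0|^{2j}$ be one of the four polynomials of §3, and let $z$ be a zero of $P$. Let $\mathcal Jf$ be the vector that lists

- the derivatives of $f$ of orders $1$ to $2i-1$ at $a$;
- the derivatives of $f$ of orders $1$ to $2j-1$ at $\theta_0$;
- the difference $f(a)-f(\theta_0)$, if $ij>0$.

If $0\le F\le2P$ and $F$ is $C^4$, then $\mathcal JF=0$. Conversely, Taylor's formula gives

$$\mathcal Jf=0\quad\Longrightarrow\quad|f-f(z)|\le C\|f\|_{C^4}\,P\ \text{ on }\Theta.\tag{11}$$

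**Proof of Theorem 3.** Split the sample into four parts according to the index modulo 4, one for each polynomial $P$. Consider one part, of size $n$, and let $F$ and $\chi$ be given by flexibility. The vector $g(y)=\mathcal J\ell(\cdot,y)$ is bounded on $\{\chi>0\}$, and $E(\chi g)=0$.

Let $\hat g$ and $\hat\Sigma$ be the averages of $\chi g$ and $\chi gg'$ over this part. Almost surely every $\chi(y_i)g(y_i)$ lies in the range of $E(\chi gg')$, and $\hat\Sigma$ is eventually invertible on that range. Then $\beta=\hat\Sigma^{-1}\hat g\to0$. For large $N$, the weights

$$w_i=\chi(y_i)\{1-\beta'g(y_i)\}$$

lie in $[0,2\sup\chi]$ and satisfy $\sum w_ig(y_i)=0$.

Let $\hat F$ be $-n^{-1}\sum w_i\ell(\cdot,y_i)$ minus its value at $z$. Then $\mathcal J\hat F=0$, and $\hat F\to F$ in $C^4(\Theta)$ by the uniform law of large numbers. By (11), $\hat F\simeq P$ for large $N$.

Apply Lemma 8(i) to the observations with $\chi>0$, with weights $w_i/(2\sup\chi)$. Order the resulting set by Lemma 8(ii). For every $\lambda\in[0,cN]$, some prefix of this list has log-likelihood $-\lambda\hat F+O(1)$, up to an additive constant. The prefix grows with $\lambda$, and the error bound depends only on the model and $\theta_0$.

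Now take $J=2$ and $a_1=a$. Multiples of the four functions $\hat F$ provide $U_1,U_2,W_{1,2},W_{2,2}$ and $W_*$. Lemma 10 with $\kappa=\nu$, followed by the closing steps, gives a path of $O(\omega^2)$ steps that is admissible for threshold $2$. Its coefficients are $O(\nu)=o(N)$, so unions of prefixes reproduce it with bounded error in the exponent. By (2), the actual steps have $R\le B_0$ for a constant $B_0$. The last posterior satisfies (9), and Lemma 12 completes the schedule. ■

**Proof of Corollary 4.** Take a shortest admissible schedule and order each batch by Lemma 8(ii). For one batch, let $\mu_s\propto\pi_{S_{t-1}}^{1-s}\pi_{S_t}^s$, with log normalizing constant $k(s)$. The function $k$ is convex, and for $0\le s\le s'\le1$,

$$\log R(\mu_{s'}|\mu_s)=k(2s'-s)-2k(s')+k(s)=\int\min(u-s,\,2s'-s-u)_+\,k''(u)\,du.$$

The integrand is largest for $(s,s')=(0,1)$, so $R(\mu_{s'}|\mu_s)\le B$. By (2), $R(\pi_{n+p}|\pi_n)\le CB$ whenever $|S_{t-1}|\le n\le n+p\le|S_t|$. So each interval $(n,n+p)$ that triggers a move contains one of $|S_1|,\dots,|S_{T-1}|$. These intervals are disjoint. ■

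### A.5 Proofs for the examples

**Lemma 14** *There is $\eta>0$, depending only on $\Theta$, with the following property. A regular model is flexible if every monomial of degree at most $6$, with either sign, is within $\eta$ of $\mathcal C$ in $C^4(\Theta)$.*

**Proof.** Choose an interior point $a$ with $|a-\theta_0|\ge\operatorname{diam}(\Theta)/3$, so that the constants below depend only on $\Theta$. Since $\mathcal C$ is a convex cone, every polynomial $f$ of degree at most $6$ with bounded coefficients is within $C\eta$ of some $\tilde f\in\mathcal C$.

By two-point Hermite interpolation, there are such polynomials $f_k$ for which the $\mathcal Jf_k$ are the coordinate vectors and their opposites. For small $\eta$, the convex hull of the $\mathcal J\tilde f_k$ contains a fixed ball about the origin. Also $|\mathcal J\tilde P|\le C\eta$.

We can therefore add to $\tilde P$ a nonnegative combination of the $\tilde f_k$, of total weight $O(\eta)$, to obtain $F\in\mathcal C$ with $\mathcal JF=0$ and $\|F-P\|_{C^4}\le C\eta$. By (11), $|F-F(z)-P|\le P/2$ for small $\eta$. ■

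Each of the three examples is identifiable and has nonsingular Fisher information. The function $M$ is bounded for the regressions and polynomial for the mixture. So all three are regular, and only flexibility needs proof.

**Proof of Proposition 5.** Let $\psi$ be smooth and even, with all derivatives of positive order tending to zero at infinity, and with $\psi''$ integrable and not identically zero. We claim that the constants and the translates of $\psi$ generate a dense convex cone in $C^4$ of any compact interval.

The function $\int_{-b}^b\psi(t-x)\,dx$ has derivative $\psi(b+t)-\psi(b-t)$, which tends to zero in $C^3$ as $b\to\infty$. Adding a multiple of it shows that the closed cone contains $\int g(x)\psi(t-x)\,dx$ for every bounded, compactly supported $g$, of any sign. So the closed cone contains the linear span of the translates.

A compactly supported distribution that annihilates this span has zero convolution with $\psi''$. Its Fourier transform is entire and vanishes on an interval, so the distribution is zero. The claim follows by the Hahn–Banach theorem.

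For (a), take $\psi(t)=-\log\{\Psi(t)\Psi(-t)\}$. Giving equal weight to both responses at dose $x$ shows that $\psi(\theta-x)\in\mathcal C$ for $x\in\mathcal X$. By the claim, finitely many translates suffice to approximate the signed monomials within $\eta/2$. Small changes in these doses keep the errors below $\eta$, so Lemma 14 applies. The rate follows from Theorems 1(b) and 3.

For (b), let $\psi$ be minus the log-density of $e$. The closure of $\mathcal C$ contains $\psi(x'\theta-y)$ for every real $y$ and every $x$ in the support. By the claim it contains $\pm(x'\theta)^k$ for all $k$. As $x$ ranges over an open set, these functions span all polynomials, and Lemma 14 applies. ■

**Proof of Proposition 6.** As $\alpha\to0$,

$$\alpha^{-1}\log\left(1-\alpha+\alpha e^{\theta'y-|\theta|^2/2}\right)\to e^{\theta'y-|\theta|^2/2}-1$$

in $C^4(\Theta)$, uniformly for bounded $y$. Let $Z\sim\mathcal N(0,I_K)$, and let $g\ge0$ be bounded with compact support. Integrate the display against $g$ times the standard normal density. This shows that, for any constant $b$, the distance from $b-E\,g(\theta+Z)$ to $\mathcal C$ tends to zero, uniformly in $\theta_0$.

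Each signed monomial equals $E\,f(\theta+Z)$ for a signed product $f$ of Hermite polynomials. Truncate $f$ to a large ball, call the result $\bar f$, and put $b=\sup|\bar f|$. Take $g=b1_D-\bar f\ge0$, where $D$ is a much larger ball. Then

$$b-E\,g(\theta+Z)=E\,\bar f(\theta+Z)+b\,\mathrm P(\theta+Z\notin D),$$

which is within $\eta/2$ of the monomial in $C^4(\Theta)$. So Lemma 14 applies for small $\alpha$. ■
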